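# Deciphering the Stochastically Stable States of SGD in Networks with a Stable Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolutionary game model of training predicts that, under rare mutations, gradient descent (GD) settles on shortcut features and stochastic gradient descent (SGD) on core features. We determine the stochastically stable states of the training algorithm itself. We consider the square loss and smooth networks containing a branch that can fit the labels stably, while the other parts may be arbitrarily sharp. Weights are kept bounded by projection. Gradients are clipped at a small fixed threshold, which is unnecessary when the whole output passes through a stable linear readout. Without mutation, training converges to an interpolator from every initial state. With vanishing mutation, its long-run law is carried by the mean-square stable interpolators. Its support is exactly the closure of that set for GD, and also for every batch size when the stable branch is linear. Thus, in this class, GD retains every state that SGD retains. Small batches remove sharp features shared by few samples, and examples show that these can be either memorized noise or the core feature.

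## 1 Introduction

A network can fit its training set by following a spurious feature and memorizing the samples that contradict it (Sagawa et al., 2020). Whether it does so depends on the optimizer. Online SGD provably favors a shortcut in an XOR model (LaBonte and Muthukumar, 2026), whereas large learning rates improve robustness in experiments (Barsbey et al., 2025).

Li, Gai and Zhang (2026) propose to explain such effects by *stochastic stability*: perturb the dynamics slightly, run it for a long time, and see which states retain probability as the perturbation vanishes (Kandori, Mailath and Rob, 1993; Young, 1993). They replace training by a two-strategy Markov chain. In that chain full batches select the shortcut and mini-batches select the core, much as random matching selects efficient conventions (Robson and Vega-Redondo, 1996). The switching rule of the chain is postulated, so the underlying question remains: *which states are stochastically stable for GD and SGD themselves?*

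Existing theory does not answer this question. The long-run law of Azizian et al. (2024) and the limiting diffusion of Li, Wang and Arora (2022) require a vanishing step size. At a fixed step size there are several competing local criteria. Linearized analyses use mean-square stability (Wu, Ma and E, 2018; Mulayoff and Michaeli, 2024). Chemnitz and Engel (2024) show, under regularity conditions, that the possible limits of unperturbed single-sample SGD obey a weaker criterion, the sign of a Lyapunov exponent. Mulayoff and Stich (2026) show that one unstable batch can cause divergence in expectation, which suggests a stronger one.

A local criterion also cannot say where a trajectory goes after leaving a minimum. Global convergence at large steps is known for some cross-entropy problems (Emmanouilidis et al., 2026). For the square loss, even the guarantees for diagonal linear networks (Even et al., 2023) stop short of the edge of stability, as Sanyal, Jacobs and Burkholz (2026) point out.

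We give a global answer for smooth networks with a stable interpolating branch (**Assumption 1**), trained with bounded weights and, in general, a small clipping threshold. Unperturbed training converges from every initial state (**Thm. 1**). Under vanishing mutation, the long-run law is carried by the mean-square stable interpolators. All of them are stochastically stable when the branch is linear or the batch is full (**Thm. 2**). This selection occurs on any horizon much longer than $\varepsilon^{-2}$, where $\varepsilon$ is the mutation size. Batch size then acts as a filter on how widely a feature is shared (**Cor. 3**), and the filter can remove either the shortcut solution or the core solution (**Thm. 4**).

The main tool is a Lyapunov function that remains valid while the loss oscillates. Its first term combines the comparator distance of online regression (Cesa-Bianchi, Long and Warmuth, 1996; see Shamir, 2018, for skip connections) with the relative entropy of replicator dynamics (Hofbauer and Sigmund, 1998). The new step is to *subtract* half of the oscillation energy, which cancels the sharpness of the current state. This gives a global form to the observation that oscillations reduce sharpness (Arora, Li and Panigrahi, 2022; Damian, Nichani and Lee, 2023).

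## 2 Setting and Methodology

### 2.1 The Formal Definition of Stochastic Stability

Let $(x_i,y_i)$, $i=1,\dots,N$, be the training set, with $N\ge2$. For a network $f(x;\theta)$, write
$$r_i(\theta)=f(x_i;\theta)-y_i,\qquad J=Dr,\qquad K=JJ^\top .$$
The rows of $J$ are the tangent features of the samples. An *interpolator* is a point with $r=0$.

At each step, draw an independent uniform subset $S_t$ of $B$ samples, and put $L_S=\frac1{2B}\sum_{i\in S}r_i^2$. GD is the case $B=N$. Training on a compact convex set $\Omega$ is the chain
$$\theta_{t+1}=\operatorname{Proj}_\Omega\Big(\theta_t-\eta\operatorname{clip}_c\big(\nabla L_{S_t}(\theta_t)\big)+\varepsilon\xi_t\Big),\tag{1}$$
where $\operatorname{clip}_c(q)=q\min(1,c/|q|)$. The mutations $\xi_t$ are i.i.d. and independent of the batches. They satisfy $|\xi_t|\le1$ and have mean zero and covariance $\Sigma\succ0$. The step size $\eta$ and threshold $c$ stay fixed as $\varepsilon\to0$.

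**Definition 1 (Stochastically stable state).** For each $\varepsilon$, choose any initial law and any horizon $T_\varepsilon$ with $\varepsilon^2T_\varepsilon\to\infty$. A *long-run law* is a weak limit, along a sequence $\varepsilon\to0$, of
$$\frac1{T_\varepsilon}\sum_{t<T_\varepsilon}\operatorname{Law}(\theta_t).$$
A state is *stochastically stable* if it belongs to the support of a long-run law.

Long-run laws exist by compactness. They include all limits of stationary laws, which are the objects used in evolutionary game theory.

### 2.2 Sample Interaction via Random Matching

Samples that meet in a batch affect one another through their tangent features. Identify $S$ with its diagonal indicator matrix. Near an interpolator, an unperturbed step multiplies the residual, to first order, by
$$A=I-\tfrac\eta BKS .$$

**Definition 2 (Mean-square stability).** Let $\Pi_m$ be a product of $m$ independent copies of $A$, with $K=K(\theta)$ fixed. Set
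$$\rho(\theta)=\lim_{m\to\infty}\big(\mathbb E\|\Pi_m\|^2\big)^{1/m},\qquad U_B=\{\theta\in\operatorname{int}\Omega:\ r(\theta)=0,\ \rho(\theta)<1\}.$$

Lemma 7 gives an explicit test for $\rho<1$. For GD it reduces to $\|K\|/N<2/\eta$.

### 2.3 Model Assumption and Analysis

The parameters are $\theta=(v,w,a,\phi)$, and
$$f(x;\theta)=\langle v,h(x;\phi)\rangle+\sum_j w_j^2V_j(x)+g(x;a,\phi).\tag{2}$$
The first term is an arbitrary network with a linear readout. The second consists of subnetworks that recognize fixed features $V_j$ and have trainable strengths. The third is positively homogeneous in $a$ of some degree $k\ge2$. Any term may be absent. We assume that $h(x_i;\cdot)$ and $g(x_i;\cdot)$ are $C^3$.

We take $\Omega=\mathcal Q\times\mathcal B$. Here $\mathcal Q$ is a compact box for $(v,w,a)$ on which every $w_j$ is positive, and $\mathcal B$ is a closed Euclidean ball for $\phi$, centered at zero.

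**Assumption 1 (Stable branch).** There is a point $(v^\circ,w^\circ,0)\in\operatorname{int}\mathcal Q$ such that, for every $\phi\in\mathcal B$:

1. **(Fitting)** $\theta^\circ(\phi)=(v^\circ,w^\circ,0,\phi)$ is an interpolator.
2. **(Stability)** $K^\circ=K(\theta^\circ(\phi))$ is positive definite, and $\|SK^\circ S\|<2B/\eta$ for every batch $S$.

The derivatives of $r$ in $a$ and $\phi$ vanish at $\theta^\circ(\phi)$. Let $H$ have rows $h(x_i;\phi)$, and regard each $V_j$ as a vector in $\mathbb R^N$. Then
$$K^\circ=HH^\top+4\sum_j(w_j^\circ)^2V_jV_j^\top.\tag{3}$$

**Rationale for the assumption.** The assumption concerns only the reference solution. It does not limit the sharpness of the initial state or of other interpolators. For linearly independent inputs and a large enough box, it holds in the following cases.

- A smooth network of any depth has the input concatenated to its last hidden layer $h$, and $\eta\sup_{i,\phi}|h(x_i;\phi)|^2<2$.
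- A network $g$ as above is added to a linear branch $\langle v,x\rangle$, and $\eta\max_i|x_i|^2<2$.
- A diagonal linear network $\langle w_+^2-w_-^2,x\rangle$ has some interpolator at which every batch Hessian has norm below $2/\eta$. Adding a small constant to $w_+^2$ and $w_-^2$ makes all weights positive.

Lemma 6 supplies a threshold $c_0>0$ depending on the network, the data, $\Omega$, $\eta$ and $B$. We call $c$ *admissible* if $0<c\le c_0$. When (2) has only its first term, every $c\in(0,\infty]$ is admissible, so no clipping is needed.

## 3 Theoretical Results

### 3.1 Training — Global Convergence

**Theorem 1.** *Suppose Assumption 1 holds, $c$ is admissible and $\varepsilon=0$. From every $\theta_0\in\Omega$, the iterates converge almost surely to an interpolator, and $\sum_t\mathbb E|r(\theta_t)|^2$ is bounded uniformly in $\theta_0$.*

*If $\phi$ is absent, the projection can be removed in the following sense. Fix $\theta_0$ with positive $w$, and $\delta>0$. For all sufficiently small $c$, the unprojected iterates converge to an interpolator with probability at least $1-\delta$, and surely when $B=N$.*

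For diagonal linear networks with independent inputs, this covers clipped GD at every step size for which a strictly stable interpolator exists. Clipping is eventually inactive, so the last phase of training uses the full step $\eta$.

When (2) has only its first term, summability of the loss is the classical online regression bound. The other two terms need the new Lyapunov function.

### 3.2 Mutation — Equilibrium Selection

**Theorem 2.** *Suppose Assumption 1 holds and $c$ is admissible. Every long-run law $\mu$ has the following properties.*

1. *$\mu(U_B)=1$, and $\int(1-\rho)^{-1}d\mu<\infty$.*
2. *The support of $\mu$ is the closure of a union of connected components of $U_B$.*
3. *If $w$ is absent, or if $B=N$, then*
$$\operatorname{supp}\mu=\overline{U_B}.$$

In case 3, the stochastically stable set depends on neither the initial state nor the mutation law. An interpolator with $\rho>1$ is excluded even if its Lyapunov exponent is negative. An interior interpolator with $\rho<1$ is retained even if some of its batches are unstable.

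The second moment appears because of an energy balance. Mutation raises the Lyapunov function by $O(\varepsilon^2)$ per step, and training lowers it in proportion to the loss. The average loss is therefore $O(\varepsilon^2)$. This is incompatible with spending a positive fraction of time where the variance of a perturbation grows without bound.

**Remark (ReLU networks).** Part of the result needs no global smoothness. Suppose (2) has only its first term, $h$ is a ReLU network differentiated by backpropagation, and Assumption 1 holds with $K^\circ=HH^\top$. Then $\mu$ is carried by interpolators. It gives no mass to the interior points near which $r$ is smooth and at which $\rho\ge1$. We do not determine the mass on the kinks.

### 3.3 Batch Size — Feature Filtering

Suppose a feature is active on $n$ samples. For one such sample, the expected fraction of its batch that shares the feature, itself included, is
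$$\alpha_B(n)=\frac1B\Big(1+\frac{(B-1)(n-1)}{N-1}\Big).$$

**Corollary 3.** *Suppose Assumption 1 holds at batch size $B$. It then holds at batch size $N$. Let $c$ be admissible for both.*

1. *Every state that is stochastically stable at batch size $B$ is stochastically stable for GD.*
2. *Let $\theta$ be stochastically stable at batch size $B$, and let $e$ be a unit vector. If $Je$ has exactly $n\ge1$ nonzero entries, then*
$$\frac{|Je|^2}{n}\le\frac{2}{\eta\,\alpha_B(n)}.\tag{4}$$

Part 1 differs from the two-strategy chain, in which GD and SGD have disjoint stochastically stable sets. In part 2, a feature shared by all samples has $\alpha_B=1$ at every batch size. A feature private to one sample has $\alpha_B=1/B$, so its bound is $N/B$ times tighter under SGD than under GD.

## 4 Illustration of the Theory

Consider an idealized colored-digit task. The digit determines the label $y\in\{\pm1\}$, and the color is $s\in\{\pm1\}$. An input is *conflicting* if $s\ne y$. Each digit has $n$ training samples, including both colors. The network has three kinds of feature subnetwork.

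| Feature | Detector | Training samples sharing it |
|---|---|---|
| Core, one per digit $l$ | $\lambda_c\,y\,\mathbf 1\{\text{digit}=l\}$ | $n$ |
| Shortcut | $\lambda_s\,s$ | $N$ |
| Noise, one per sample $i$ | $\sigma\,y\,\mathbf 1\{x=x_i\}$ | $1$ |

The amplitudes $\lambda_c,\lambda_s,\sigma$ are positive. Each detector enters the second term of (2) with both signs. The *intensity* of a detector of amplitude $\lambda$ is $m=\lambda(w_+^2-w_-^2)$.

No noise detector fires on a fresh input. The margin $yf$ of such an input is therefore $m_l\pm m_s$, with the minus sign when it is conflicting.

**Theorem 4.** *Restrict every weight to $[\delta,1/\delta]$ with $\delta$ sufficiently small, and then take $c$ sufficiently small.*

1. *Suppose $4\eta\max(\lambda_c,\lambda_s)<1$ and $B\le\eta\sigma\le N/8$. At batch size $B$, every stochastically stable state has margin at least $1/2$ on every fresh input. Every long-run law of GD gives positive probability to states that misclassify all fresh conflicting inputs.*
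2. *Suppose $4\eta\lambda_s<1$, $8\eta\sigma\le1$ and $\eta\lambda_c=N/(4n)$. At batch size $B$, every stochastically stable state is, on fresh inputs, within $2Bn/N$ of a function of color alone. Every long-run law of GD gives positive probability to states with margin above $1/2$ on every fresh input.*

In the first case, small batches prevent the memorization on which the shortcut solution relies. In the second, if $B$ is small compared with the number of digits, they suppress the core detectors.

## 5 Discussion

### 5.1 Insights for Mitigating Shortcut Bias

Under Assumption 1, a small batch eliminates a family of shortcut solutions when they are all mean-square unstable. It does so from every initial state, so an early commitment to such a shortcut is reversible.

Stability, however, depends only on the tangent features of the training samples. It does not distinguish correct features from spurious ones. Theorem 4 suggests that small batches help when memorization is sharp and the core is flat or widely shared. They can hurt when the core is split among many sharp, rarely active detectors.

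### 5.2 Future directions

We have identified the support of the long-run law, but not the probabilities within it. GD may retain a core solution while giving its neighborhood very little mass. When $w$ is present and $B<N$, we also leave open which components of $U_B$ receive mass. The threshold $c_0$ comes from compactness estimates and may be small. A useful bound on it, and a complete treatment of ReLU kinks, are natural next steps.

## Appendix A. Proofs of Theorems in the Main Text

A prime denotes the value after one step, and $\mathbb E_\theta$ is expectation given the current state. Positive constants $b,C$ may change from line to line. They never depend on $\theta$ or $\varepsilon$. Write
$$\theta'-\theta=\Delta+\varepsilon\xi+\nu,\qquad \Delta=-J^\top u,\qquad u=\tfrac{\eta\chi}{B}Sr,$$
where $\chi\in(0,1]$ is the clipping factor and $\nu=(\nu^{\mathcal Q},\nu^\phi)$ is the projection correction. By Lemma 5, $K\succ0$ on $\Omega$. Define
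$$P=I-J^\top K^{-1}J,\qquad z=\theta-J^\top K^{-1}r,$$
$$\Phi=\frac{|v-v^\circ|^2}2+\sum_j\Big(\frac{w_j^2}4-\frac{(w_j^\circ)^2}2\log w_j\Big)+\frac{|a|^2}{2k}.$$
Thus $P$ is the orthogonal projector onto $\ker J$. The map $z$ is an explicit substitute for the gradient-flow limit map used by Li, Wang and Arora (2022).

Lemmas 5 and 6, proved below, give a bounded function $\Psi$ such that, for all small $\varepsilon\ge0$,
$$|z'-z-\varepsilon P\xi|\le|\nu|+C(|r|^2+\varepsilon^2),\tag{5}$$
$$\mathbb E_\theta[\Psi'-\Psi]\le-b\big(|r|^2+\mathbb E_\theta|\nu|\big)+C\varepsilon^2.\tag{6}$$

### Proof of Thm. 1

Summing (6) with $\varepsilon=0$ gives $\sum_t\mathbb E(|r_t|^2+|\nu_t|)\le C$. By (5), $z_t$ converges almost surely. Since $r_t\to0$ and $\theta_t-z_t=O(|r_t|)$, the iterates converge to an interpolator.

If $\phi$ is absent, the function in Lemma 6 satisfies $\Phi-\frac12\le\Psi\le\Phi$. Hence $\Psi-\min\Phi+\frac12$ is a nonnegative supermartingale that dominates $\Phi-\min\Phi$.

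The function $\Phi$ tends to infinity at infinity and as any $w_j\to0$. Enlarge $\mathcal Q$ so that it contains $\theta_0$ in its interior and
$$\Phi-\min\Phi\ge\big(\Phi(\theta_0)-\min\Phi+1\big)/\delta\quad\text{on }\partial\mathcal Q.$$
Take $c$ admissible for this box. By the maximal inequality, the chain reaches $\partial\mathcal Q$ with probability at most $\delta$. Otherwise the projection never acts. For $B=N$ the chain is deterministic, so any $\delta<1$ suffices. ∎

### Proof of Thm. 2

Let $\tau$ be uniform on $\{0,\dots,T_\varepsilon-1\}$ and independent of the chain. Along the chosen sequence, $\theta_\tau$ converges in law to $\mu$. For every bounded measurable $F$ and every $m\ge0$, telescoping gives
$$\big|\mathbb E[F(\theta_{\tau+m+1})-F(\theta_{\tau+m})]\big|\le2\|F\|_\infty/T_\varepsilon=o(\varepsilon^2).\tag{7}$$
Taking $F=\Psi$ and using (6), we obtain
$$\mathbb E\big(|r_{\tau+m}|^2+|\nu_{\tau+m}|\big)\le C\varepsilon^2,\tag{8}$$
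with $C$ independent of $m$. In particular, $\mu$ is carried by interpolators.

**Step 1: unstable interpolators have no mass.** By (8), each $X_m^\varepsilon=r_{\tau+m}/\varepsilon$ is tight and $\nu_{\tau+m}/\varepsilon\to0$ in probability. Over any fixed number of steps, clipping is inactive with probability tending to one, and each displacement is $O(\varepsilon)$ in probability. Taylor expansion of $r$ therefore shows that, along a subsequence, $(\theta_\tau,X_0^\varepsilon,X_1^\varepsilon,\dots)$ converges in law to a sequence satisfying
$$\theta\sim\mu,\qquad X_{m+1}=\big(I-\tfrac\eta BK(\theta)S_m\big)X_m+J(\theta)\xi_m.$$
The batches and mutations here are independent of $(\theta,X_0)$. Fatou's lemma gives $\mathbb E|X_m|^2\le C$.

Condition on $\theta$, $X_0$ and the batches. The mutations are independent and centered, and $J\Sigma J^\top\succeq bI$. Thus
$$C\ge\mathbb E|X_m|^2\ge b\sum_{j<m}\int\mathbb E\|\Pi_j\|^2\,d\mu\ge b\sum_{j<m}\int\rho^j\,d\mu.$$
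The last inequality holds because $\mathbb E\|\Pi_j\|^2$ is submultiplicative. Letting $m\to\infty$ gives $\mu(\rho\ge1)=0$ and $\int(1-\rho)^{-1}d\mu<\infty$.

**Step 2: the boundary has no mass.** Fix a ball $Z$ containing the unit neighborhood of $z(\Omega)$. For smooth $\psi$, put
$$\mathcal L\psi(\theta)=\tfrac12\operatorname{tr}\big(P\Sigma P\,\nabla^2\psi(z)\big).$$
If $|\nabla\psi|\le20$ on $Z$, then (5) and Taylor expansion of $\psi(z+\varepsilon P\xi)$ give
$$\mathbb E_\theta[\psi(z')-\psi(z)]\ge\varepsilon^2\mathcal L\psi-C\big(\mathbb E_\theta|\nu|+|r|^2+\varepsilon^2\big)-C_\psi\varepsilon^3.\tag{9}$$
Only $C_\psi$ depends on $\psi$. By (7) and (8), $\int\mathcal L\psi\,d\mu\le C$ for all such $\psi$.

Each face of $\Omega$ is the zero set in $\Omega$ of a function $F$, which is a box coordinate or $|\phi|^2$, minus a constant. We claim that $P\nabla F\ne0$ at interpolators on that face. For the sphere this is Lemma 5(a). On a box face with normal $e_j$, the equality $Pe_j=0$ would give $e_j=J^\top\lambda$ for some $\lambda$. Then
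$$\partial_j\Phi=\langle\lambda,J\nabla\Phi\rangle=\langle\lambda,r\rangle=0.$$
This is impossible, because $\Phi$ is a sum of strictly convex functions of single box coordinates, each minimized in the interior of its interval.

Take $\psi=b\sqrt{F^2+\delta^2}$, with $b$ small and independent of $\delta$. Then $\mathcal L\psi\ge-C$ everywhere. On the compact set of interpolators in the face, $\mathcal L\psi\ge b'/\delta-C$ for some $b'>0$. The face therefore has mass $O(\delta)$, and hence mass zero. This proves part 1.

**Step 3: the support fills components.** We adapt Hopf's barrier argument. Let $\Lambda=\operatorname{supp}\mu$. Since $\mu(U_B)=1$, part 2 follows if $\Lambda\cap U_B$ is open in $U_B$.

Suppose it is not. Choose $\bar\theta\in U_B\setminus\Lambda$ sufficiently near a point of $\Lambda\cap U_B$, and let $\theta^*$ be a nearest point of $\Lambda$ to $\bar\theta$. Continuity of $\rho$ gives $\theta^*\in U_B$. Both points interpolate, so $J(\theta^*)(\bar\theta-\theta^*)=O(|\bar\theta-\theta^*|^2)$. It follows that $P(\theta^*)(\bar\theta-\theta^*)\ne0$. Define
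$$q(\theta)=\frac{\langle\bar\theta-\theta^*,\theta-\theta^*\rangle-|\theta-\theta^*|^2}{|\bar\theta-\theta^*|}.$$
At $\theta^*$ we have $q=0$, $|\nabla q|=1$ and $P\nabla q\neq0$. The nearest-point property gives $q<0$ on $\Lambda\setminus\{\theta^*\}$.

Since $\rho(\theta^*)<1$, the sum $Y_0(x)=\sum_{m\ge0}\mathbb E|\Pi_mx|^2$, computed at $\theta^*$, is a positive definite quadratic form. It satisfies $\mathbb EY_0(Ax)=Y_0(x)-|x|^2$.

On a small ball $\mathcal N$ of radius $\delta_0$ about $\theta^*$, neither clipping nor projection acts when $\varepsilon$ is small. There, $r'=A(\theta^*)r+O(\delta_0|r|+\varepsilon)$. For small enough $\delta_0$, this gives
$$\mathbb E_\theta Y_0(r')\le Y_0(r)-\tfrac12|r|^2+C\varepsilon^2.$$
Let $Y$ be a multiple of $Y_0$ large enough to cancel the $|r|^2$ term in (9). For every $\psi$ allowed in (9), the function $G=\psi(z)-Y(r)$ then satisfies
$$\mathbb E_\theta[G'-G]\ge\varepsilon^2(\mathcal L\psi-C_1-C_\psi\varepsilon)\quad\text{on }\mathcal N,\tag{10}$$
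where $C_1$ does not depend on $\psi$.

We now choose $M$ large, then $\delta\le1/(8M)$ small, and then $\delta'\in(0,\delta)$ small. Let $\zeta$ be a smooth cutoff with values in $[0,1]$ and $|\nabla\zeta|\le3/\delta$. It equals one within distance $\delta/2$ of $\theta^*$ and zero beyond distance $\delta$. Set
$$\psi=\zeta\,(q+Mq^2+\delta')-(1-\zeta)\delta.$$
On the support of $\zeta$, we have $|\nabla q|\le2$ and $|Mq|\le1/4$. Hence $|\nabla\psi|\le20$ and $\psi\le4\delta$. The choices can be made so that the following hold.

- We have $\mathcal L\psi\ge bM-C\ge C_1+2$ at points of $\Lambda$ within distance $\delta/4$ of $\theta^*$.
- We have $\psi<0$ at all other points of $\Lambda$, while $G(\theta^*)=\delta'>0$.
- We have $\{G>0\}\subset\mathcal N$, because $G>0$ forces $|z-\theta^*|\le\delta$ and $|r|\le C\sqrt\delta$.

The positive part of $G$ satisfies $G'_+-G_+\ge\mathbf 1\{G>0\}(G'-G)$. By (7) and (10),
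$$\limsup_{\varepsilon\to0}\ \mathbb E\big[\mathbf 1\{G(\theta_\tau)>0\}\,(\mathcal L\psi(\theta_\tau)-C_1)\big]\le0.$$
The closed set $\{G\ge0,\ \mathcal L\psi\le C_1+1\}$ misses $\Lambda$, so its probability tends to zero. Since $\mathcal L\psi$ is bounded, the left side is at least $\mu(G>0)$. That mass is positive because $\theta^*\in\Lambda$. This contradiction proves part 2.

**Step 4: connectedness.** For $\theta\in\operatorname{int}\Omega$ and $s\in[0,1]$, define
$$\theta(s)=\Big(v^\circ+s(v-v^\circ),\ \sqrt{(1-s)(w^\circ)^2+sw^2},\ s^{1/k}a,\ \phi\Big).$$
This path stays in $\operatorname{int}\Omega$, and $r(\theta(s))=s\,r(\theta)$ identically in $\theta$. Let $K_a$ and $K_\phi$ be the contributions of $a$ and $\phi$ to $K(\theta)$. Then
$$K(\theta(s))=HH^\top+4\sum_j\big((1-s)(w_j^\circ)^2+sw_j^2\big)V_jV_j^\top+s^{2-2/k}K_a+s^2K_\phi.$$

If $w$ is absent, then $K(\theta(s))\preceq K(\theta)$. In all cases, $K(\theta(s))\preceq(1-s)K^\circ+sK(\theta)$. By Lemma 7, a path with $\theta\in U_B$ therefore stays in $U_B$ when $w$ is absent or $B=N$. It joins $\theta$ to the connected subset $\{\theta^\circ(\phi):\phi\in\operatorname{int}\mathcal B\}$ of $U_B$. Thus $U_B$ is connected, and part 3 follows from part 2. ∎

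**Proof of the Remark.** The estimate for $\Phi$ in the last paragraph of the proof of Lemma 6 uses only linearity in $v$ and boundedness of $J$. It gives $\mathbb E_\theta[\Phi'-\Phi]\le-b|r|^2+C\varepsilon^2$, and hence the residual bound in (8). Apply Step 1 on the event that the limit $\theta$ lies in the open set of smooth interior points. There the projection is inactive and the Taylor expansion is valid. ∎

### Proof of Cor. 3

The nonzero eigenvalues of $SKS/B$ are those of $J^\top SJ/B$, whose mean is $J^\top J/N$. By convexity of the norm, Assumption 1 passes from $B$ to $N$.

Next, $\mathbb E\Pi_m=(I-\eta K/N)^m$. Jensen's inequality gives $U_B\subset U_N$, and part 1 follows from Theorem 2.

For part 2, put $q=Je$ and $\omega=(B-1)/(N-1)$. By continuity, the non-strict form of (13) below holds on $\overline{U_B}$. Apply it to $R=qq^\top$. Since $q^\top K^{-1}q\le1$,
$$\frac\eta B\Big((1-\omega)\sum_iq_i^4+\omega|q|^4\Big)\le2|q|^2.$$
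The inequality $\sum_iq_i^4\ge|q|^4/n$ now gives (4). ∎

### Proof of Thm. 4

Consider two interpolators. The *core state* has every $m_l=1$ and all other intensities zero. The *shortcut state* has $m_s=1$, has $m_i=2$ on conflicting samples, and has all other intensities zero. With unused weights set to zero, they satisfy the following bounds.

| State | Norm of $SKS/B$ | Norm of $K/N$ |
|---|---|---|
| Core | $\le4\lambda_c$ | $4\lambda_cn/N$ |
| Shortcut | $\le4\lambda_s+8\sigma/B$ | $\le4\lambda_s+8\sigma/N$ |

Add a small constant to every squared weight. This preserves intensities and strict stability inequalities, and the noise detectors make $K$ positive definite. Choose $\delta$ so that both states lie in the interior of the box.

Apply (4) to the coordinates $w_\pm$ of a detector with amplitude $\lambda$, using $\alpha_B\ge1/B$. This gives $4\lambda^2w_\pm^2\le2B/\eta$. Whenever Assumption 1 holds, every stochastically stable state therefore satisfies
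$$|m|\le B/(2\eta\lambda).\tag{11}$$

In part 1, the core state verifies Assumption 1, and (11) gives $|m_i|\le1/2$. Interpolation means $m_l\pm m_s+m_i=1$, and both signs occur for each digit. Hence $m_l\pm m_s\ge1/2$. The shortcut state lies in $U_N$, so by Theorem 2(3) each of its neighborhoods has positive mass under GD.

In part 2, the shortcut state verifies Assumption 1, and (11) gives $|m_l|\le2Bn/N$. The core state lies in $U_N$, and Theorem 2(3) applies again. ∎

## Lemmas Used in Proofs

Write $\ell=\min(|r|,c)$ and $d=\theta'-\theta$.

**Lemma 5 (One step).** *Under Assumption 1, the following hold on $\Omega$, with constants independent of $c$.*

*(a) $J\nabla\Phi=r$ and $K\succeq bI$. Moreover, $|P(0,e)|\ge b|e|$ for every vector $e$ in the $\phi$-coordinates.*

*(b) There is $\gamma>0$ such that*
$$|u|+|\Delta|\le C\ell,\qquad \mathbb E_\theta\langle u,r\rangle\ge b\,\ell|r|,\qquad u^\top K^\circ u\le2(1-\gamma)\langle u,r\rangle.$$

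*(c) $|d|+|\nu|\le C(\ell+\varepsilon)$, and $z'-z=P(\varepsilon\xi+\nu)+O\big((\ell+\varepsilon)(|r|+\varepsilon)\big)$.*

*Proof.* (a) Euler's identity for $g$ and the fitting condition give
$$J\nabla\Phi=H(v-v^\circ)+\sum_j\big(w_j^2-(w_j^\circ)^2\big)V_j+g=r.$$
By (3) and positivity of $w$, the $(v,w)$-columns of $J$ span $\mathbb R^N$. Hence $K\succ0$, and $(0,e)=J^\top\lambda$ forces $\lambda=0$. Compactness gives the uniform bounds.

(b) We have $|\Delta|\le\min(C|r|,\eta c)$ and $|u|\le C|\Delta|$. Also,
$$\langle u,r\rangle=\tfrac{\eta\chi}B|Sr|^2,\qquad \chi|r|\ge b\ell,\qquad \mathbb E_\theta|Sr|^2=\tfrac BN|r|^2,$$
which gives the second bound. For the third, use $u=Su$, the inequality $|u|^2\le\frac\eta B\langle u,r\rangle$, and the stability condition. The strict inequality in that condition is uniform in $\phi$ by compactness.

(c) Both $|d|$ and $|\nu|$ are at most $|\Delta+\varepsilon\xi|$. The map $z$ is $C^2$ on the convex set $\Omega$, with $Dz=P+O(|r|)$. Taylor expansion and $P\Delta=0$ finish the proof. ∎

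**Lemma 6 (Dissipation).** *Under Assumption 1 there is $c_0>0$ such that, for each $c\le c_0$, inequality (6) holds for a bounded $\Psi$ and all sufficiently small $\varepsilon\ge0$. If (2) has only its first term, this is true for every $c\in(0,\infty]$.*

*Proof.* Define
$$W=\tfrac12r^\top K^{-1}r,\qquad D=\min(W,c),\qquad \Theta=\tfrac12|z^\phi|^2,\qquad \Psi=\Phi-\tfrac12D+\beta\Theta.$$
Here $z^\phi$ is the $\phi$-part of $z$, and $\beta>0$ is chosen below. Assume $\varepsilon\le c\le1$, with $c$ so small that all unprojected steps stay in a fixed compact set on which $w>0$. Until $c$ is fixed, constants are independent of $c$ and $\beta$.

*The comparator term.* The Hessian of $\Phi$ is diagonal. Its entries in the four blocks are $1$, $\frac12+\frac{(w_j^\circ)^2}{2w_j^2}$, $\frac1k$ and $0$. Since $\Delta^v=-H^\top u$ and $\Delta^{w_j}=-2w_j\langle V_j,u\rangle$, equation (3) gives
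$$\Delta^\top\nabla^2\Phi\,\Delta\le\tfrac12|\Delta|^2+\tfrac12u^\top K^\circ u.$$
By Lemma 5(a), $\langle\nabla\Phi,\Delta\rangle=-\langle u,r\rangle$. The cubic remainder is $O(c\,\ell|r|)$, and the centered mutation contributes $O(\varepsilon^2)$ in expectation.

Projection onto $\mathcal Q$ acts coordinatewise. Outside its interval, each summand of $\Phi$ has an outward slope bounded away from zero. Hence projection lowers $\Phi$ by at least $b|\nu^{\mathcal Q}|$. Altogether,
$$\mathbb E_\theta[\Phi'-\Phi]\le\mathbb E_\theta\Big[-\langle u,r\rangle+\tfrac14|\Delta|^2+\tfrac14u^\top K^\circ u-b|\nu^{\mathcal Q}|\Big]+Cc\,\ell|r|+C\varepsilon^2.$$

*The energy term.* We claim that
$$D'-D\ge-\langle u,r\rangle+\tfrac12|\Delta|^2-C\sqrt c\,(\ell|r|+|\nu|)-C\varepsilon(|r|+\varepsilon).\tag{12}$$
Note that $|r'-r|\le Cc$.

If $W'\ge c$, then $D'-D\ge0$, and $|r|\ge b\sqrt c$ for small $c$. Thus $|\Delta|^2\le Cc\ell\le C\sqrt c\,\ell|r|$. Since $\langle u,r\rangle\ge0$, (12) follows.

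If $W'<c$, then $D'-D\ge W'-W$ and $|r|\le C\sqrt c$. Expanding $r'$ and $K(\theta')^{-1}$ gives
$$W'-W=r^\top K^{-1}Jd+\tfrac12|(I-P)d|^2+O\big(|d|(|r|+|d|)^2\big).$$
Now $r^\top K^{-1}J\Delta=-\langle u,r\rangle$ and $(I-P)\Delta=\Delta$. Consequently,
$$W'-W\ge-\langle u,r\rangle+\tfrac12|\Delta|^2-C|r|(\varepsilon+|\nu|)-C(\ell+\varepsilon)(|r|+\varepsilon)^2.$$
The bound $|r|\le C\sqrt c$ yields (12).

*The boundary term.* If $\nu^\phi\ne0$, then $\phi'$ lies on the sphere and $\nu^\phi$ is a negative multiple of $\phi'$. Moreover, $z^\phi=\phi'+O(|r|+\varepsilon)$. Lemma 5(a) therefore gives
$$\big\langle(0,z^\phi),P(0,\nu^\phi)\big\rangle\le-b|\nu^\phi|+C(|r|+\varepsilon)|\nu|.$$
By Lemma 5(c),
$$\mathbb E_\theta[\Theta'-\Theta]\le\mathbb E_\theta\big[-b|\nu^\phi|+C|\nu^{\mathcal Q}|\big]+C(\ell+\varepsilon)(|r|+\varepsilon).$$

*The combination.* In $\Phi-D/2$, the terms $|\Delta|^2$ cancel. The remaining leading terms are
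$$-\tfrac12\langle u,r\rangle+\tfrac14u^\top K^\circ u\le-\tfrac\gamma2\langle u,r\rangle.$$
For $\beta\le1$, Lemma 5(b) now gives
$$\begin{aligned}\mathbb E_\theta[\Psi'-\Psi]\le{}&-(b-C\beta-C\sqrt c)\big(\ell|r|+\mathbb E_\theta|\nu^{\mathcal Q}|\big)\\&-(b\beta-C\sqrt c)\,\mathbb E_\theta|\nu^\phi|+C\varepsilon(|r|+\varepsilon).\end{aligned}$$
Choose $\beta$ and then $c_0$ so that both coefficients in parentheses are positive for $c\le c_0$. For fixed $c$, boundedness of $r$ gives $\ell|r|\ge b_c|r|^2$ with $b_c>0$. Young's inequality absorbs $C\varepsilon|r|$ and proves (6).

If (2) has only its first term, then $\Phi$ is quadratic. For every $c$,
$$\Phi(\theta+\Delta)-\Phi(\theta)=-\langle u,r\rangle+\tfrac12u^\top K^\circ u\le-\gamma\langle u,r\rangle.$$
The estimates for mutation, projection and $\Theta$ do not need small $c$ in this case. So $\Psi=\Phi+\beta\Theta$ satisfies (6) for small $\beta$. ∎

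The next lemma restates the exact mean-square criterion (Mulayoff and Michaeli, 2024) in terms of the kernel.

**Lemma 7 (Stability test).** *For $K\succ0$, $\rho$ is continuous in $K$. We have $\rho<1$ if and only if*
$$\frac\eta B\Big(\sum_iR_{ii}^2+\frac{B-1}{N-1}\sum_{i\ne j}R_{ij}^2\Big)<2\operatorname{tr}(RK^{-1}R)\tag{13}$$
*for every symmetric $R\ne0$. In particular, stability passes to every kernel $0\prec\widetilde K\preceq K$, and for $B=N$ it means $\|K\|<2N/\eta$. The kernel $K^\circ$ of Assumption 1 is stable.*

*Proof.* Conjugation by $K^{1/2}$ turns $A$ into the symmetric matrix $\widetilde A=I-\frac\eta BK^{1/2}SK^{1/2}$. The operator $\mathcal T(X)=\mathbb E\,\widetilde AX\widetilde A$ on symmetric matrices is self-adjoint and preserves the positive semidefinite cone.

The quantity $\operatorname{tr}\mathcal T^m(I)$ is the mean squared Frobenius norm of a product of $m$ copies of $\widetilde A$. Hence $\rho$ is the spectral radius of $\mathcal T$, and it is continuous in $K$. Positivity gives $|\langle X,\mathcal TX\rangle|\le\langle|X|,\mathcal T|X|\rangle$, so this radius is the largest eigenvalue.

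Thus $\rho<1$ exactly when $\langle X,\mathcal TX\rangle<\langle X,X\rangle$ for all $X\ne0$. With $R=K^{1/2}XK^{1/2}$, the condition becomes
$$\tfrac\eta B\,\mathbb E\operatorname{tr}(SRSR)<\tfrac{2B}N\operatorname{tr}(RK^{-1}R).$$
Evaluating the expectation gives (13).

Finally, Assumption 1 gives $\widetilde A^2\preceq I-b\,(K^\circ)^{1/2}S(K^\circ)^{1/2}$ at $K=K^\circ$. Hence $\mathbb E\widetilde A^2\prec I$, and $\rho<1$. ∎
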